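# Optimal Dimension-Free Query Release by Mirror Descent under Pure Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private answering of $k$ adaptively chosen linear queries of bounded $L_q$ norm on a dataset of bounded $L_p$ norm. Jain and Thakurta [1] treated this problem with Mirror Descent under $(\epsilon,\delta)$-privacy. We give an efficient mechanism with $\delta=0$ whose error does not depend on the dimension and can be polynomially smaller than theirs. For instance, let $1<p<2$, let the dataset have norm at most $R$, and let the queries lie in the dual unit ball. The error then drops from order $\sqrt{R\log k}$ to order $R^{1-p/2}\sqrt{\log k}$ over a wide range of $k$. This is optimal up to a constant, even for non-adaptive queries and $\delta>0$. The same rates hold for group norms and Schatten norms.

## 1 Introduction

An analyst who explores sensitive data usually chooses each question after seeing the earlier answers. The curator must keep the entire exchange differentially private [2] while making every answer accurate. We ask how much accuracy is possible when norm bounds on the data and the queries are known.

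The median mechanism [3] and private multiplicative weights [4] showed that the error need only be polylogarithmic in the number of queries. Gupta, Roth and Ullman [5] unified them through *Iterative Database Constructions* (IDCs), which correct a public estimate of the data whenever it answers a query badly. Jain and Thakurta [1] obtained an IDC from any uniformly convex potential. Suppose the data have $L_p$ norm at most $R$, and the queries have dual norm at most $\zeta$ and entries in $[-1,1]$. For constant $\epsilon$, their Theorem 3 gives error $(\zeta R)^{s/(s+2)}(\log k)^{2/(s+2)}\,\mathrm{polylog}(1/\delta)$, where $s=\max(p,2)$.

Two recent lines of work are closest to ours. Nikolov and Tang [6] answer adaptive queries with error within polylogarithmic factors of the factorization norm of the workload, which is at most $\max_t\|f_t\|_2$. They need $\delta>0$, and their error grows with the dimension $d$. For dual pairs with $p\le2$, splitting each query between [6] and [1] would give the polynomial part of our rate, but with $\delta>0$ and extra factors $\mathrm{polylog}(d,k,1/\delta)$. For $\delta=0$, Fitzsimons [7] and Zou [8] reached the square-root rate for $L_1$-bounded data. Their mechanisms need the queries in advance, and their error also grows with $d$.

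**Our Contributions:**

1. **A smaller error, with pure privacy and no dependence on dimension.** Theorem 4 covers $L_p$, group and Schatten norms for all finite $p>1$ and $q\ge1$ with $1/p+2/q>1$. For dual pairs with $p>2$, it lowers the exponent $p/(p+2)$ of [1] to $1/2$ or less, and it can be polynomially better than both [1] and [6].
2. **A matching lower bound.** By Theorem 5, the rate is optimal up to a constant when $p\le2<q$ and the dataset is large. In the other cases a gap remains that is polylogarithmic in the norm bounds.
3. **Arbitrary potentials.** Theorem 3 turns any IDC with a quadratic update bound into a purely private mechanism. Its error never exceeds the Euclidean norm of the queries by more than logarithmic factors.

Several ingredients come from earlier work. Smoothing a likelihood with sparse Laplace noise on the input is due to Zou [8]. Charging threshold tests to individual records is due to Kaplan, Mansour and Stemmer [9]; see also [10]. Our stages are a coordinate version of the layered IDC of [6]. Monitors are a device from adaptive data analysis [11], and the lower bound is a reconstruction attack in the style of [12].

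We add three steps. A random threshold shift makes smoothing compatible with online tests and individual charging. The smoothing noise, whose total size is unbounded, is itself learned privately and subtracted, recursively. Finally, a dimension-free inequality limits how far the analyst can correlate with that noise.

**Paper Outline:** Section 3.1 constructs private threshold tests, and Section 3.2 combines them with an IDC. Sections 3.3 and 3.4 prove the main upper and lower bounds. Section 4 treats graphs and low-rank matrices.

## 2 Notation and Preliminaries

Datasets and queries are vectors or matrices with $d$ entries. We write $\|x\|_p$ for the entrywise norm, $p^*=p/(p-1)$, and $x_T$ for $x$ with the entries outside $T$ set to zero. Logarithms are natural. The constants in $C$, $\lesssim$ and $\asymp$ are absolute, except in Sections 3.3 and 3.4, where they may depend on $p$ and $q$.

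**Definition 1.** The norm $\|x\|_{(p)}$ is one of the following: the $L_p$ norm of a vector, the $L_p$ norm of the Euclidean row lengths of a matrix (group norm), or the $L_p$ norm of its singular values (Schatten norm).

The first two embed in the third, by placing the entries or the rows along a block diagonal. This preserves inner products and entrywise norms, so it suffices to prove upper bounds for Schatten norms.

We use Hölder's inequality and the standard facts that $\|x\|_{(2)}=\|x\|_2$ and $\|x\|_p\le\|x\|_{(p)}$ for $p\ge2$. For $2\le r<\infty$ and $\Phi=\frac12\|\cdot\|_{(r)}^2$, the smoothness inequality of [13] gives
$$\Phi(W+g)\le\Phi(W)+\langle\nabla\Phi(W),g\rangle+\tfrac{r-1}{2}\|g\|_{(r)}^2.\tag{1}$$

**Definition 2.** An *IDC* deterministically maintains an estimate $\hat x$ and updates it when given a query $g$. An update has *margin* $\alpha$ for $x$ if $\langle g,x-\hat x\rangle\ge\alpha$ just before it. An *update bound* limits the length of any sequence of such updates.

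The next lemma is the usual analysis of $p$-norm Mirror Descent [14,1].

**Lemma 1.** *Let $r\ge2$, and let all updates satisfy $\|g\|_{(r)}\le\zeta$. Set $\hat x=\eta\nabla\Phi(W)$, where $W$ is the sum of past updates and $\eta=\alpha/((r-1)\zeta^2)$. After $n\ge1$ updates, all of margin $\alpha$ for $x$,*
$$n\le(r-1)\zeta^2\langle w,x\rangle^2/\alpha^2,\qquad w=W/\|W\|_{(r)}.$$

*Proof.* By (1), each update raises $\langle W,x\rangle-\eta\Phi(W)$ by at least $\alpha/2$. Maximizing over the length of $W$ shows that this quantity is at most $\langle w,x\rangle^2/(2\eta)$. ∎

For $r=2$, an update simply adds $\alpha g/\zeta^2$ to $\hat x$.

## 3 Problem Definition and Overview

The curator holds $x$ and must give the answer $a_t$ to $f_t$ before seeing $f_{t+1}$. The *error* is $\max_{t\le k}|a_t-\langle f_t,x\rangle|$. All our utility bounds hold against randomized adaptive analysts, even those who know $x$.

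**Definition 3.** A mechanism is *$(\epsilon,\delta,\gamma)$-differentially private* if $\Pr_x[O]\le e^\epsilon\Pr_{x'}[O]+\delta$ for every analyst, every set $O$ of transcripts, and all $x,x'$ with $\|x-x'\|_1\le\gamma$.

Call a procedure *$\theta$-private* if the likelihood of any fixed outputs on any fixed inputs changes by a factor of at most $e^{\theta\|x-x'\|_1}$ between any two datasets $x,x'$. We use the same term for post-processings of such procedures. When procedures with independent randomness are interleaved, their likelihoods multiply, so their parameters add.

Put $\sigma=\gamma/\epsilon$. A $1$-private mechanism run on $x/\sigma$ is $(\epsilon,0,\gamma)$-differentially private, so we work in units where $\sigma=1$.

### 3.1 Private Threshold Tests

Fix $M\ge1$. A *test* is a pair $(f,c)$ with $\|f\|_\infty\le1$ and $\|f\|_2^2\le M$. The reply $\top$ is *$\alpha$-correct* if $\langle f,x\rangle\ge c-\alpha$, and the reply $\bot$ is $\alpha$-correct if $\langle f,x\rangle\le c+\alpha$. The *load* of coordinate $i$ is the sum of $f_i^2$ over the tests answered $\top$.

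Consider a client who, whatever the replies, makes at most $k$ tests, receives at most $B$ replies $\top$, and keeps every load at most $G$. Let $\beta\in(0,1)$, and suppose that
$$\ell\ge4\log\frac{ek}{\beta},\qquad \log\frac{e+K}{\beta}\le L\le G\le B\le k,\qquad\text{where }K=\frac{BM^2}{G^3\ell^2}.\tag{2}$$
After increasing $L$ by a factor below $256$, we may assume that $G=256^JL$ for an integer $J\ge0$. For a large absolute constant $A\ge8$, set
$$G_j=256^{-j}G,\qquad\theta_j=2^{-j},\qquad L_j=2^jAL,\qquad\nu_j=e^{-L_j},$$
$$\lambda_j=\frac{4^j}{2A\sqrt{GL}},\qquad\kappa_j=\frac{L}{4G_j},\qquad\alpha_j=\frac{\ell}{\lambda_j}.$$
For $j\le J$, these satisfy
$$\lambda_jL_j/\theta_j=\sqrt{\kappa_j}\le\tfrac12,\qquad\theta_j\alpha_{j+1}\ge\ell\sqrt{G_jL}.\tag{3}$$
A *coin with logit $\omega$* shows $\top$ with probability $e^\omega/(1+e^\omega)$. We realize it by checking whether $\omega$ exceeds a fresh standard logistic variable.

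---
**Algorithm 1: Threshold tests with noise cancellation**

*Setup.* For each $0\le j\le J$ and each coordinate $i$, independently draw $\xi_{j,i}\sim\mathrm{Bernoulli}(\nu_j)$ and $Z_{j,i}=\xi_{j,i}\cdot\mathrm{Lap}(1/\theta_j)$. Put $U_0=x$, $U_{j+1}=Z_j$ and $\hat z_j=0$.

The *level-$j$ test* of $(g,c)$ is a coin with logit
$$\lambda_j\big(\langle g,U_j+Z_j-\hat z_j\rangle-c\big)-s_j(g),\qquad s_j(g)=\kappa_j\sum_i\xi_{j,i}g_i^2.$$

*On a client test $(f,c)$:*

1. For $j=J,\dots,1$, run the level-$j$ tests of $(g,\langle g,\hat z_{j-1}\rangle+10\alpha_j)$ for $g=\pm f$. On a reply $\top$, add $\alpha_jg/M$ to $\hat z_{j-1}$ and repeat level $j$. Move on when both replies are $\bot$.
2. Reply with the level-$0$ test of $(f,c)$.

As soon as a level $j\ge1$ has made $\lfloor G_j\rfloor$ updates in total, shut down and reply $\bot$ from then on.

---

Thus level $j$ learns the noise of level $j-1$, under the protection of its own, sparser noise.

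**Theorem 1 (Privacy).** *Algorithm 1 is $10$-private.*

*Proof.* Fix the client's tests and the replies at all levels. This fixes every internal test and estimate. It suffices to treat the likelihood of this record, since the client sees only part of it.

Let $\mathcal L_j(U_j+Z_j,\xi_j)$ be the product of the probabilities of the level-$j$ replies. Define
$$P_{J+1}=1,\qquad P_j(u)=\mathbb E\big[\mathcal L_j(u+Z_j,\xi_j)\,P_{j+1}(Z_j)\big].$$
The likelihood is $P_0(x)$. We show that if $\log P_{j+1}$ is $e_0$-Lipschitz in each coordinate, then $\log P_j$ is $(e_0+5\theta_j)$-Lipschitz in each coordinate. Since $5\sum_j\theta_j\le10$, the theorem follows.

Write $\theta,\nu,\lambda,\kappa$ for the level-$j$ parameters. Fix $i$, and fix all other coordinates of $u,\xi_j,Z_j$; averaging over the noise afterwards preserves a ratio bound. As a function of $v=u_i$, what remains is $F=F_0+F_1$, where
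$$F_0(v)=(1-\nu)\mathcal L^0(v)P(0),\qquad F_1(v)=\nu\int\mathcal L^1(v+z)P(z)\tfrac\theta2e^{-\theta|z|}\,dz.$$
Here $\mathcal L^0,\mathcal L^1$ are the sections of $\mathcal L_j$ with $\xi_{j,i}=0,1$, and $P$ is the section of $P_{j+1}$. Changing the integration variable to $v+z$ shows that $\log F_1$ is $a$-Lipschitz, with $a=e_0+\theta$.

Let $\psi=(\log\mathcal L^0)'(v)$. We claim that
$$\mathcal L^1(v+z)\ge\mathcal L^0(v)\,e^{\psi z-L/4}\qquad\text{for }|z|\le L_j/\theta.\tag{4}$$
Consider one test, with vector $g$ and reply $\chi\in\{0,1\}$, where $1$ means $\top$. Let $\pi$ be its probability of $\top$ in $\mathcal L^0(v)$, and put $w=\lambda g_iz$. In $\mathcal L^1(v+z)$, its logit is larger by $\Delta=w-\kappa g_i^2$.

By (3), we have $|w|\le\frac12$ and $w^2\le\kappa g_i^2$. Hence $e^\Delta\le e^{w-w^2}\le1+w$. The probability of the reply is therefore multiplied by
$$\frac{e^{\chi\Delta}}{1+\pi(e^\Delta-1)}\ge\exp\big((\chi-\pi)w-\chi\kappa g_i^2\big).$$
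Over all tests, the terms $(\chi-\pi)w$ sum to $\psi z$, and $\kappa\sum\chi g_i^2\le\kappa G_j=L/4$. This proves (4).

Write $\max(|\psi|-a,0)=r\theta$. Then $|F'|\le aF+r\theta F_0$ almost everywhere. If $r\ge4$, integrating (4) over the $z$ that have the sign of $\psi$ gives
$$\frac{F_1}{F_0}\ge\nu e^{-L/4}\,\frac{e^{rL_j}-1}{2r}\ge\frac{e^{r-5/4}-1}{2r}\ge\frac r4.$$
So $rF_0\le4F$ for every $r$, and $|F'|\le(e_0+5\theta)F$. ∎

**Theorem 2 (Utility).** *Under (2), with probability at least $1-\beta$, all replies of Algorithm 1 are $C\ell\sqrt{GL}$-correct.*

For the proof, fix $x$ and the client's randomness. We add *monitors*, which toss coins at each client test $(f,c)$ but do not affect the algorithm.

- For $0\le j\le J$, the $j$-th *shift monitor* uses the logit $s_j(f)-2\ell$.
- The *last monitor* uses the logits $\lambda_{J+1}(\langle g,Z_J\rangle-10\alpha_{J+1})$ for $g=\pm f$.

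Each monitor stops at its first $\top$, and we say that it *flags* the vector concerned. Let $\tau$ be the record of all coins, including those of the monitors.

In the next two lemmas, fix $j\le J$ and omit it from $\xi,Z,\theta,\nu,\kappa$. Put
$$Y_i=(\xi_i,Z_i),\qquad X_i=\xi_i+\theta|Z_i|,\qquad I=BML/G_j=4\kappa BM.$$
Note that $I\ge M\ge1$.

**Lemma 2.** *Suppose $|\phi(Y_i)|\le X_i^2$. Let each $h_i$ be a square-integrable function of $\tau$ and $(Y_l)_{l\ne i}$. Then*
$$\sum_i\mathbb E[\phi(Y_i)h_i]\le2|\mathbb E\phi(Y_1)|\,\mathbb E\|h\|_1+C\sqrt{\nu I\,\mathbb E\|h\|_2^2}.$$

*Proof.* Fix $i$. Let $\mathbb P_y$ be the joint law of $\tau$ and all the other noise variables given $Y_i=y$, with expectation $\mathbb E_y$. Since $\Pr[Y_i=0]\ge\frac12$, we have $\mathbb E_0\le2\mathbb E$ on nonnegative variables.

The variable $Y_i$ enters only level $j$, the $j$-th shift monitor, and level $j+1$ (the last monitor if $j=J$). Let $n_i$ be the sum of $g_i^2$ over those of their coins that show $\top$, where $g$ is the vector tested. Then $\sum_in_i\le3BM$.

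By (3) and $L_j\ge8$, changing $Y_i$ from $0$ to $y$ moves each such logit by at most $\frac12\sqrt\kappa\,|g_i|X_i\le X_i/4$. The KL divergence from a coin with probability $\pi$ of $\top$ to the coin whose logit is moved by $\Delta$ equals
$$\log(1+\pi(e^\Delta-1))-\pi\Delta\le\pi\Delta^2e^{|\Delta|}/2.$$
The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\le\kappa X_i^2e^{X_i/4}\,\mathbb E n_i.$$
By Cauchy–Schwarz and the inequality $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_y})^2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_y)$,
$$|\mathbb E_yh_i-\mathbb E_0h_i|^2\le2(\mathbb E_yh_i^2+\mathbb E_0h_i^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_y).$$
Now apply Cauchy–Schwarz over $y$, using $\mathbb E[X_i^6e^{X_i/4}]\le C\nu$:
$$\mathbb E[\phi(Y_i)h_i]\le\mathbb E\phi(Y_i)\cdot\mathbb E_0h_i+C\sqrt{\nu\kappa\,\mathbb En_i\,\mathbb Eh_i^2}.$$
Sum over $i$ and apply Cauchy–Schwarz once more. ∎

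**Lemma 3.** *Let $f$ and $w$ be functions of $\tau$, with $\|f\|_\infty\le1$, $\|f\|_2^2\le M$ and $\|w\|_2\le1$. Then*
$$\mathbb E\,s_j(f)\le C\kappa\sqrt{\nu IM},\qquad\mathbb E\langle w,\theta Z\rangle^2\le C\sqrt\nu\,I.$$

*Proof.* The first bound is Lemma 2 with $\phi=\xi_i$ and $h_i=f_i^2$, together with $\nu M\le\sqrt{\nu IM}$.

For the second, put $S=\langle w,\theta Z\rangle$ and $E=\mathbb E\sum_iw_i^2\theta^2Z_i^2$. Lemma 2 with $\phi=\theta^2Z_i^2$ and $h_i=w_i^2$ gives $E\le C\sqrt{\nu I}$.

Next take $\phi=\theta Z_i$, which has mean zero, and $h_i=w_i(S-w_i\theta Z_i)$, which is a function of $\tau$ and $(Y_l)_{l\ne i}$. Since $\mathbb E\|h\|_2^2\le2\mathbb ES^2+2E$, we get
$$\mathbb ES^2\le E+C\sqrt{\nu I(\mathbb ES^2+E)}.$$
Hence $\mathbb ES^2\lesssim E+\nu I\lesssim\sqrt\nu\,I$. ∎

*Proof of Theorem 2.* Let $f^{[j]}$ be the vector flagged by the $j$-th shift monitor. For $j<J$, let $w_j$ be the Euclidean unit vector along the final $\hat z_j$. Let $w_J$ be the unit vector along the vector flagged by the last monitor. Any of these that is undefined is set to $0$. Consider three events:

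- (a) every logistic variable used lies in $[-\ell,\ell]$;
- (b) $s_j(f^{[j]})<\ell$ for all $j\le J$;
- (c) $\langle w_j,\theta_jZ_j\rangle^2<\ell^2G_j^2/(512M)$ for all $j\le J$.

At most $5k(J+1)\le5k^2$ coins are tossed, so (a) fails with probability at most $10k^2e^{-\ell}\le\beta/2$. By Lemma 3, Markov's inequality and $K\le e^L$, the probability that (b) or (c) fails is at most
$$C\sum_j2^{24j}\sqrt{\nu_j}\,\big(\sqrt{KL^3}+KL\big)\le C\sum_j2^{24j}e^{2L-2^{j-1}AL}.$$
For large $A$, this is at most $e^{-L}/2\le\beta/2$. Assume from now on that all three events hold.

By (a) and (b), no shift monitor flags. Hence $0\le s_j(f)\le3\ell$ throughout.

If the last monitor flagged $g$, then $\langle g,Z_J\rangle\ge\alpha_{J+1}$. By (3) and $G_J=L$, this would give $\langle w_J,\theta_JZ_J\rangle^2\ge\ell^2G_J^2/M$, contradicting (c). So $|\langle f,Z_J\rangle|\le11\alpha_{J+1}\le5\alpha_J$ for every client test.

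We show by downward induction that $|\langle f,Z_j-\hat z_j\rangle|\le5\alpha_j$ whenever level $j$ handles $f$. The case $j=J$ was just proved, since $\hat z_J=0$. Given the claim for $j$, the level-$j$ replies are $9\alpha_j$-correct for $U_j$. If $j\ge1$, each update thus has margin $\alpha_j$ for $Z_{j-1}$. When the level finishes, $|\langle f,Z_{j-1}-\hat z_{j-1}\rangle|\le19\alpha_j\le5\alpha_{j-1}$, as required.

Suppose that level $j+1$ made $\lfloor G_{j+1}\rfloor\ge G_j/512$ updates. Then Lemma 1 with $r=2$ and (3) would contradict (c). So there is no shutdown, and all replies to the client are $9\alpha_0$-correct. ∎

After dividing the data and the thresholds by $20$, Algorithm 1 is $\frac12$-private, and Theorem 2 holds with a larger constant. We use this version below.

### 3.2 Staged IDC

The error in Theorem 2 depends on the largest load $G$, and only logarithmically on the number of updates. We keep the loads small by handing heavily used coordinates to separate Euclidean IDCs.

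Let $\mathcal C$ be a set of datasets. Let $\mathcal F=-\mathcal F$ be a set of queries with $\|f\|_\infty\le1$ and $\|f\|_2^2\le M$. Call $\mathcal C$ *$u$-flat* if $\|x_T\|_2^2\le u^2\max(|T|,M)$ for all $x\in\mathcal C$ and all sets $T$ of coordinates.

**Theorem 3 (Any IDC).** *Suppose that for each margin $\alpha\ge1$, some IDC for $(\mathcal C,\mathcal F)$ has update bound $(\rho/\alpha)^2$. Let $u=\min(1,\rho/M)$, or let $u\in(0,1]$ be such that $\mathcal C$ is $u$-flat. Put*
$$b=\log\frac e\beta,\qquad\mu=\log\frac eu,\qquad\Lambda=\log\Big(e+\frac{\rho}{Mu}\Big),\qquad\ell=\log\frac{ekM(1+\rho)}{u\beta}.$$
*There is a $1$-private mechanism for $k$ adaptive queries from $\mathcal F$ such that, for every $x\in\mathcal C$, with probability at least $1-\beta$ the error is at most*
$$Cb\Lambda^3\big(\mu^{1/4}\sqrt{Mu\ell}+\mu\ell\big).$$

Let $D\ge0$ be the least integer with $\rho^2\le2^DM^2u^2$, so that $D+1\lesssim\Lambda$. We choose a center $y$ and a scale $a\ge u$ as follows, with $C_0,C_1,C_2$ large constants.

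- If $D\ge1$ and $u=1$, let $y=x+\mathrm{Lap}(2)^d$ and $a=C_0(D+b)$. The vector $y$ is not shown to the analyst.
- Otherwise, let $y=0$ and $a=u$. In this case either $D=0$ or $\mathcal C$ is $u$-flat.

Set
$$L=C_1(D+b+\mu),\qquad\ell'=C_2\ell,\qquad H=\Big\lceil L+\frac{3Ma}{\ell'\sqrt L}\Big\rceil,$$
$$G=2(D+1)H,\qquad B=2^{D+1}H,\qquad k'=2(D+1)(k+B).$$
All tests go to one copy of Algorithm 1 with parameters $k',B,G,L,\ell',\beta/2$. Let $\alpha=C\ell'\sqrt{GL}$, with $C\ge1$, be its accuracy.

---
**Algorithm 2: Staged IDC**

*Setup.* All coordinates start in stage $0$. The given IDC, with margin $\alpha$, maintains $\hat x_0$. Put $\hat x_s=y$ for $1\le s\le D$.

*On a query $f$:*

1. Let $f^s$ be the restriction of $f$ to the coordinates now in stage $s$.
2. For $s=1,\dots,D$ and both signs, test $(\pm f^s,\ \pm\langle f^s,\hat x_s\rangle+2\alpha)$. At the first $\top$, add $\pm\alpha f^s/M$ to $\hat x_s$ and go to Step 5.
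3. Put $c=\langle f,\hat x_0\rangle-\sum_{s\ge1}\langle f^s,\hat x_s\rangle$. For both signs, test $(\pm f^0,\ \pm c+(3D+2)\alpha)$. At the first $\top$, give $\pm f$ to the IDC and go to Step 5 with $s=0$.
4. Answer $\langle f,\hat x_0\rangle$ and wait for the next query.
5. If stage $s$ has now made $2^{D-s}H$ updates, stop testing and answer $0$ from now on. Otherwise, move to stage $s+1$ each stage-$s$ coordinate whose load from stage-$s$ tests has reached $H$, and return to Step 1.

---

*Proof of Theorem 3.* **Privacy.** A coordinate can gain load $H$ in stage $D$ only after $H$ updates there, and testing then stops. So no coordinate passes stage $D$. Each coordinate gains load at most $H+1$ per stage. Hence the limits $k',B,G$ hold for all data and all replies. The vector $y$ and the tests are each $\frac12$-private, and the answers are computed from them.

**Parameters.** We have $L\le G\le B\le k'$ and
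$$K=\frac BG\Big(\frac{M}{G\ell'}\Big)^2\le\frac{2^DL}{u^2}.$$
Also $H\le1+L+3Ma$, so $\log k'\lesssim\ell$ with a constant independent of $C_2$. Thus (2) holds if we choose $C_1$, and then $C_2$, large enough. Moreover,
$$H\alpha^2\ge H^2\ell'^2L\ge9M^2a^2.\tag{5}$$

**Sizes of the stages.** For $s\ge1$, let $T_s$ be the set of coordinates that ever enter stage $s$. The total load in stage $s-1$ is at most $2^{D-s+1}HM$, so $|T_s|\le2^{D-s+1}M$. We claim that, with probability at least $1-\beta/2$,
$$\|(x-y)_{T_s}\|_2^2\le4a^22^{D-s}M\qquad(1\le s\le D).\tag{6}$$
When $y=0$, this is vacuous or follows from flatness.

Otherwise, $y_i$ is not used until $i$ enters stage $1$, so its noise can be drawn at that moment. The noise values on $T_1$ are then an initial segment of $\lfloor2^DM\rfloor$ independent Laplace variables. Those exceeding $a$ in magnitude have expected sum of squares at most $C2^DMe^{-a/4}\le\beta M/2$. By Markov's inequality, that sum is at most $M$ with probability at least $1-\beta/2$. In that event $\|(x-y)_{T_s}\|_2^2\le a^2|T_s|+M$ for all $s$, which gives (6).

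**Error.** Assume (6), and assume that all replies are $\alpha$-correct. An update in stage $s\ge1$ is supported on $T_s$ and has margin $\alpha$. Apply Lemma 1 with $r=2$ to the target $(x-y)_{T_s}$. By (5) and (6), there are at most $\frac49\,2^{D-s}H$ such updates.

Step 3 is reached only when $|\langle f^s,x-\hat x_s\rangle|\le3\alpha$ for all $s\ge1$. So its updates have margin $\alpha$ for $x$, and there are at most $(\rho/\alpha)^2\le2^DH/9$ of them. Thus testing never stops, and each answer has error at most $(6D+3)\alpha$.

Finally, $\alpha^2\lesssim\Lambda(\ell^2L^2+Ma\ell\sqrt L)$, with $L\lesssim\Lambda b\mu$ and $a\lesssim\Lambda bu$. Substitution gives the stated bound. ∎

### 3.3 Mirror Descent at Every Scale

Fix $1<p<\infty$ and $1\le q<\infty$ with $1/p+2/q>1$. For public $R>0$ and $\zeta\ge1$, let
$$\mathcal C=\{x:\|x\|_{(p)}\le R\},\qquad\mathcal F=\{f:\|f\|_{(q)}\le\zeta,\ \|f\|_{(\infty)}\le1\}.$$
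For vectors, the last constraint is the normalization in [1, Theorem 1]. It is automatic when $\zeta=1$. Recall that $\sigma=\gamma/\epsilon$, and define
$$N=(R/\sigma)^p,\qquad Q=\zeta^q,\qquad m=Q+N+1/N,$$
$$V=\begin{cases}Q\,(N/Q)^{1/p}&\text{if }N\le Q,\\ Q\,(N/Q)^{\max(0,\,1-2/q)}&\text{if }N\ge Q.\end{cases}$$

**Theorem 4 (Main theorem).** *For each norm in Definition 1 and in every dimension, there is an $(\epsilon,0,\gamma)$-differentially private mechanism for $k$ adaptive queries from $\mathcal F$ with the following guarantee. For every $x\in\mathcal C$, with probability at least $1-\beta$ the error is at most*
$$C\sigma\log\frac e\beta\,\Big(\Gamma\sqrt{V\ell}+\ell\log^{13}m\Big),\qquad\ell=\log\frac{km}{\beta},$$
*where*
$$\Gamma=\begin{cases}1&\text{if }p\le2<q\text{ and }N\ge Q,\\ \log^{1/4}(eQ/N)&\text{if }p\le2\text{ and }N\le Q,\\ \log^{13}m&\text{otherwise.}\end{cases}$$
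*With exact real arithmetic and sampling, the running time is polynomial in $d,k,m,1/\beta$.*

*Proof.* Take $\sigma=1$ and work with Schatten norms.

**One scale.** Consider queries $g$ of rank at most $M$ and operator norm at most $1$. They satisfy $\|g\|_\infty\le1$ and $\|g\|_{(r)}\le M^{1/r}$ for all $r\ge1$. Put $h=RM^{-1/p}$.

For $p\le2$, Lemma 1 with $r=p^*$ gives $\rho=\sqrt{p^*-1}\,Mh$. So Theorem 3 applies with $u\asymp\min(1,h)$ and $\Lambda\lesssim\log(e+h)$.

For $p>2$, obtain $x'$ from $x$ by deleting the singular values below $1/(2M)$. Then $|\langle g,x-x'\rangle|\le\frac12$ and $\|x'\|_2^2\le R^p(2M)^{p-2}$. An update of margin $\alpha\ge1$ for $x$ has margin $\alpha/2$ for $x'$. Lemma 1 with $r=2$ and margin $\alpha/2$ thus gives $\rho=(2Mh)^{p/2}$.

In this case we may take $u=\min(1,h)$. Indeed, if $h>1$ then $\rho>M$. If $h\le1$, then $\mathcal C$ is $h$-flat, because $\|x_T\|_2\le|T|^{1/2-1/p}R$. In both cases $\Lambda\lesssim\log(e+Mh)$.

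**Splitting a query.** Let $M_j=2^j\lceil Q\rceil$, and sort the singular values of $f$ in decreasing order. Block $0$ of $f$ keeps the first $M_0$ of them. Block $j\ge1$ keeps those with index in $(M_{j-1},M_j]$. Block $j$ has rank at most $M_j$ and operator norm at most $2^{1-j/q}$. We divide it by $2^{1-j/q}$ and send it to the $j$-th copy of the one-scale mechanism.

Let $j^*\lesssim\log m$ be the least $j\ge0$ with $M_j\ge N$. Put $\Delta_j=1+|j-j^*|$ and $\omega_j=1/(4\Delta_j^2)$, so that $\sum_j\omega_j<1$. Copy $j$ runs on $\omega_jx$, with radius $\omega_jR$ and failure probability $\omega_j\beta$. We undo both scalings and add the answers.

Copy $j$ is $\omega_j$-private, so the whole mechanism is $1$-private. The utility bound of each copy applies because the other copies can be regarded as part of its analyst.

**Summing the errors.** Put
$$h_j=(N/M_j)^{1/p},\qquad v_j=2^{-2j/q}M_j\min(1,h_j),\qquad\mu_*=\log(e+Q/N).$$
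Let $\Lambda_*=1$ if $p\le2$, and $\Lambda_*=\log m$ otherwise.

Copy $j$ has $h=\omega_jh_j$, and $\min(1,N/Q)^{1/p}\lesssim h_{j^*}\le1$. Hence its four logarithmic parameters in Theorem 3 are at most $C\Delta_j$ times $\log(e/\beta)$, $\mu_*$, $\Lambda_*$ and $\ell$, respectively. Its contribution to the error is at most
$$C\log\frac e\beta\;\Delta_j^8\Lambda_*^3\Big(\mu_*^{1/4}\sqrt{v_j\ell}+2^{-j/q}\mu_*\ell\Big).$$

For $j\ge j^*$, we have $v_{j+1}/v_j=2^{1-2/q-1/p}<1$. If $N\le Q$, then $j^*=0$ and $v_0\asymp V$. If $N\ge Q$, then $2^{j^*}\asymp N/Q$, and $v_j\asymp2^{j(1-2/q)}Q$ for $j\le j^*$.

So when $N\le Q$ or $q>2$, the $v_j$ decay geometrically away from $v_{j^*}\asymp V$, and $\sum_j\Delta_j^8\sqrt{v_j}\lesssim\sqrt V$. In the remaining case every $v_j\lesssim V$, and the sum is $O(\sqrt V\log^9m)$. Finally, $\sum_j\Delta_j^82^{-j/q}\lesssim\log^8m$ and $\mu_*\lesssim\log m$. These estimates give the error bound.

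Only $O(\log 2d)$ blocks can be nonzero, and each copy makes polynomially many tests. This gives the running time. ∎

**Special Cases.** The table compares the polynomial factors in the error for $L_p$ norms, with $q=p^*$ and $\sigma=1$.

| Regime | Theorem 3 of [1], $\delta>0$ | Theorem 4, $\delta=0$ |
|---|---|---|
| $p<2,\ R^p\ge\zeta^q$ | $(\zeta R)^{1/2}$ | $\zeta R^{1-p/2}$ |
| $p\le2,\ R^p\le\zeta^q$ | $(\zeta R)^{1/2}$ | $(\zeta R)^{1/2}$ |
| $p\ge2,\ R^p\ge\zeta^q$ | $(\zeta R)^{p/(p+2)}$ | $\zeta^{q/2}$ |
| $p>2,\ R^p\le\zeta^q$ | $(\zeta R)^{p/(p+2)}$ | $(\zeta R)^{1/2}$ |

In the Frieze–Kannan case $p=q=2$, the dependence on large $R$ becomes polylogarithmic.

### 3.4 Lower Bound

Let $n_*=N$ if $N\ge Q$ and $q>2$, and let $n_*=V$ otherwise.

**Theorem 5 (Lower bound).** *Let $\epsilon\le1$ and $\delta\le\epsilon/100$. Suppose that $n_*$ exceeds a large constant, that $n_*^2\le k\le e^{n_*/2}$, and that the dimension (each side, for matrices) is at least $\max(N,Q)$. Then there are $k$ fixed queries in $\mathcal F$ such that every $(\epsilon,\delta,\gamma)$-differentially private mechanism has error $\Omega(\sigma\sqrt{V\log k})$ with probability more than $1/10$ on some $x\in\mathcal C$.*

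*Proof.* Using diagonal matrices, it suffices to treat vectors. Let $M=\lfloor N\rfloor$ if $N\ge Q$ and $q>2$, and let $M=\lfloor Q\rfloor$ otherwise. Put
$$n=\lfloor M\min(1,(N/M)^{1/p})\rfloor,\qquad\kappa=\min(1,\zeta M^{-1/q}).$$
Then $n_*/2\le n\le n_*$ and $\kappa^2n\asymp V$.

**Separating sign vectors.** Let $r=\lfloor\frac1{10}\log k\rfloor$, so that $1\le r\le n/10$. Take $v\in\{0,\pm1\}^n$ with at least $n/10$ nonzero entries. Split its support into $r$ parts, each of size at least $n/(20r)$.

Let $a\in\{\pm1\}^n$ be uniform. By the Paley–Zygmund inequality and symmetry, each part contributes at least half the square root of its size to $\langle a,v\rangle$ with probability at least $3/32$. Hence
$$\Pr\big[\langle a,v\rangle\ge\sqrt{nr/80}\big]\ge(3/32)^r\ge k^{-1/4}.$$
Since $3^ne^{-k^{3/4}}<1$, some list of $k$ sign vectors contains such an $a$ for every such $v$.

**Datasets and queries.** Take $n$ disjoint groups of $\lfloor M/n\rfloor$ coordinates, and let $t=\lfloor1/\epsilon\rfloor$. For $s\in\{\pm1\}^n$, let $x^s$ spread the value $s_it\gamma/2$ evenly over group $i$. Its entries have magnitude at most $\sigma n/M$, so $x^s\in\mathcal C$. For each listed $a$, take the query that equals $\kappa a_i$ on group $i$ and zero elsewhere. It lies in $\mathcal F$.

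If $s$ and $s'$ differ in at least $n/10$ places, some query separates $x^s$ from $x^{s'}$ by at least
$$E=\kappa t\gamma\sqrt{nr/80}\asymp\sigma\sqrt{V\log k}.$$

**Reconstruction.** Suppose that on every $x^s$ the error is below $E/2$ with probability at least $9/10$. Choose $s$ uniformly, and output any sign vector whose dataset agrees with the answers to within less than $E/2$. A uniformly chosen bit of $s$ is then recovered with probability $\pi\ge0.81$.

Flipping one bit moves $x^s$ by $t\gamma$ in $L_1$. Group privacy therefore gives $\pi\le e(1-\pi)+et\delta$. So $\pi<0.75$, a contradiction. ∎

In particular, let $p\le2<q$ and $\beta=1/10$, and let $N\ge Q$ be large. For $N^2\le k\le\exp(V/\log^{26}m)$ and dimension at least $N$, the minimax error is
$$\Theta\Big(\zeta\,\sigma\,(R/\sigma)^{p(1/2-1/q)}\sqrt{\log k}\Big).$$
This holds for every $\epsilon\le1$ and $0\le\delta\le\epsilon/100$, whether or not the queries are adaptive.

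We do not know whether the factor $\Gamma$ is needed in the other regimes, and we have not optimized the dependence on $\beta$. Theorem 4 does not cover $p=1$ or $1/p+2/q\le1$.

## 4 Applications

The applications in [1] use $p$ close to $1$, and Theorem 3 handles them directly. For $n\times n$ matrices, Lemma 1 with $r=\max(2,\log n)$, applied to $\epsilon X$, gives
$$\rho\lesssim\epsilon\sqrt{\log n}\;\max_{\mathcal F}\|F\|_{(\infty)}\,\max_{\mathcal C}\|X\|_{(1)}.$$
Below, $\gamma=1$ and $\delta=0$. The notation $\tilde O$ hides logarithms of parameters other than $k$.

### 4.1 Cut Queries

Let $X$ be the adjacency matrix of a bipartite graph with $n$ vertices on each side. Suppose that the left degrees satisfy $\sum_v\sqrt{\deg v}\le R$. A query counts the edges between at most $s$ left vertices and at most $t$ right vertices. With the group norm and $M=st$, the error on $k$ adaptive queries is
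$$\tilde O\Big(\min\big\{t^{1/4}\sqrt{R/\epsilon},\ \sqrt{st}/\epsilon\big\}\sqrt{\log k}+\frac{\log k}{\epsilon}\Big).$$
The first term in the minimum is the group-norm bound of [1, Section 4.1], now under pure privacy. The second is smaller for small cuts.

### 4.2 Low-rank Matrices

Let $X$ have rank at most $r_0$ and Frobenius norm at most $R$. Let the queries have entries in $[-1,1]$, operator norm at most $\zeta$, and Frobenius norm at most $\zeta_2$. With the Schatten norm, the error on $k$ adaptive queries is
$$\tilde O\Big(\min\big\{r_0^{1/4}\sqrt{\zeta R/\epsilon},\ \zeta_2/\epsilon\big\}\sqrt{\log k}+\frac{\log k}{\epsilon}\Big).$$
This gives the trace-norm bound of [1, Section 4.2] with $\delta=0$. It improves that bound once $\epsilon\sqrt{r_0}\,\zeta R$ is much larger than $\zeta_2^2$.
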